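# Two-sided bounds on the convergence rates of the DA and Haar PX-DA algorithms for Bayesian multivariate regression with Student t errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the data augmentation (DA) and Haar PX-DA algorithms for multivariate linear regression with Student's t errors under the usual non-informative prior. Let $n$ be the sample size, $d$ the dimension of the response, $k$ the number of covariates and $\nu$ the known degrees of freedom. Roy and Hobert (2009) proved that both Markov chains are geometrically ergodic when $n<\nu+k-2$. We determine how fast the chains converge for every $\nu$ and every data set with a proper posterior. The relaxation time of either chain equals $e^H$ up to a factor $Z^{C(d+k)^2}$, where $H$ is the largest barrier between modes of an explicit adjusted log likelihood and $C$ is an absolute constant. For each $(n,d,k)$, unless $\nu$ lies in an explicit finite set, $Z$ can be chosen free of the data. For almost every $\nu$, it is $O(n^2)$. For the exceptional $\nu$, it also involves a logarithmic condition number and a propriety margin, and an example shows that some dependence on the data can then be necessary. We also prove that, when $n\nu\ge4$, the Haar step shortens the relaxation time by a factor of at most $1+nd/(n\nu-2)$.

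*Key words and phrases.* Data augmentation algorithm, Energy barrier, Geometric ergodicity, Poincaré inequality, Robust multivariate regression, Spectral gap

## 1 Introduction

Suppose that responses $y_1,\dots,y_n\in\mathbb R^d$ depend on covariates $x_1,\dots,x_n\in\mathbb R^k$ through
$$y_i=\beta^Tx_i+\varepsilon_i ,$$
where the errors are independent multivariate Student's t vectors with $\nu>0$ degrees of freedom and scale matrix $\Sigma$. The value of $\nu$ is known, and $\theta=(\beta,\Sigma)$ has the improper prior density $|\Sigma|^{-(d+1)/2}$. Write $X$ and $y$ for the matrices with rows $x_i^T$ and $y_i^T$, and $z_i^T$ for the $i$th row of $\Lambda=(X:y)$. We always assume that $\Lambda$ has rank $d+k$, since the algorithms below are otherwise undefined. Put
$$r_i=(y_i-\beta^Tx_i)^T\Sigma^{-1}(y_i-\beta^Tx_i).$$

The posterior distribution $\Pi$ can be explored with the data augmentation (DA) algorithm of Liu (1996), or with the Haar PX-DA algorithm of Roy and Hobert (2009). The latter authors proved that both chains are geometrically ergodic if $\nu+d>2$ and $n<\nu+k-2$. Hobert, Jung, Khare and Qin (2018) treated other scale mixtures of normals, with the same restriction in the Student case. Hamura (2024) replaced the second condition by
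$$(n-k)\operatorname{tr}\Big[\Big(\sum_i\frac{z_iz_i^T}{c+|z_i|^2}\Big)^{-1}\Big]<\nu+d-2\quad\text{for some }c>0 ,$$
and Hamura (2026) obtained trace-class results for modified samplers. These theorems give conditions under which a geometric rate exists. They do not identify its size. Non-asymptotic mixing bounds are available for other DA algorithms, such as those for probit, logit and lasso regression (Lee and Zhang, 2024; Ascolani and Zanella, 2025). The added difficulty here is that the posterior can have several modes.

Let $\rho$ be the geometric rate of the DA chain, and let $\tau=1/(1-\rho)$ be its relaxation time. We show that $\tau$ is governed by the function
$$F(\theta)=|\Sigma|^{-\frac{n-k}2}\,\Big|\sum_{i=1}^n\frac{x_ix_i^T}{\nu+r_i}\Big|^{-\frac d2}\,\prod_{i=1}^n(\nu+r_i)^{-\frac{\nu+d}2},$$
which is the likelihood multiplied by a volume factor for $\beta$. Define the *barrier* $H(f)$ of a continuous function $f$ as the infimum of those $s\ge0$ for which any two points $x,x'$ can be joined by a path along which $f\le\max\{f(x),f(x')\}+s$. Set $H=H(-\log F)$.

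Our main result is that, whenever the posterior is proper,
$$\big|\log\tau-H\big|\le C(d+k)^2\log Z,\qquad Z=n+\nu+\min\Big\{\frac1\gamma,\ L+\frac1\delta\Big\},\tag{1}$$
and that the same holds for the Haar PX-DA chain. Here $C$ is an absolute constant, and $\gamma$, $L$ and $\delta$ are defined in Section 2. The number $\gamma$ depends only on $(n,d,k,\nu)$, and it vanishes for only finitely many $\nu$ when $(n,d,k)$ is fixed. The number $L$ is a logarithmic condition number, and $\delta$ is positive exactly when the posterior is proper.

Thus, when $\gamma>0$, formula (1) gives the exact order of $\tau$ uniformly over all data sets with a proper posterior, however extreme their outliers, leverage points or near ties. For fixed $d$ and $k$ and almost every $\nu$, it shows that $\tau$ is polynomial in $n$ if and only if $H=O(\log n)$. Geometric ergodicity for every proper posterior is a by-product. We do not compute $C$, and the bound is most informative when $d+k$ is small relative to $n$.

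The link between barriers and spectral gaps is classical in the low temperature limit for a fixed potential (Holley, Kusuoka and Stroock, 1989). Our problem has no temperature parameter, the potential varies with the data, and the latent space has dimension $n$. We handle this by writing the density of the latent variables as the upper envelope of a family of log-gamma densities whose dimension does not involve $n$. The envelope comes from the minorization behind the EM algorithm (Dempster, Laird and Rubin, 1977). Combining local inequalities into a global one is in the spirit of decomposition bounds (Madras and Randall, 2002; Qin, 2026), and our treatment of the tails adapts the Lyapunov method of Bakry, Barthe, Cattiaux and Guillin (2008).

Section 2 describes the posterior density of the latent variables. Section 3 recalls the two algorithms, compares them, and reduces their analysis to a Poincaré inequality. Section 4 proves (1) and gives two examples. Two auxiliary results are proved in the appendices.

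## 2 Propriety and the Posterior Density of the Log Weights

Put $m=n-k\ge d$ and $\alpha=(\nu+d)/2$. In the missing data model, the weights $q_i$ are independent $\text{Gamma}(\nu/2,\nu/2)$ variables and $y_i\mid q_i\sim\mathrm N_d(\beta^Tx_i,\Sigma/q_i)$. Write $t_i=\log q_i$ and $D=\operatorname{diag}(q_1,\dots,q_n)$. The joint posterior density of $(t,\theta)$ is proportional to
$$|\Sigma|^{-\frac{n+d+1}2}\exp\Big\{\sum_i\Big(\alpha t_i-\frac{q_i(\nu+r_i)}2\Big)\Big\}.\tag{2}$$
Its integral over $\theta$ is a constant multiple of $e^{-V(t)}$ (Roy and Hobert, 2009, equations (8) and (9)), where
$$V(t)=\sum_i\Big(\frac{\nu q_i}2-\alpha t_i\Big)+\frac m2b(t)-\frac{m-d}2a(t),$$
$$a(t)=\log\frac{|X^TDX|}{|X^TX|},\qquad b(t)=\log\frac{|\Lambda^TD\Lambda|}{|\Lambda^T\Lambda|}.$$

Define $h_i=\partial_ia$ and $\ell_i=\partial_ib-\partial_ia$. Then $h_i$ and $h_i+\ell_i$ are the diagonal entries of the orthogonal projections onto the column spaces of $D^{1/2}X$ and $D^{1/2}\Lambda$. Hence $h_i,\ell_i\ge0$, $h_i+\ell_i\le1$, $\sum h_i=k$, $\sum\ell_i=d$, and
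$$\partial_iV=\tfrac12(\nu q_i+dh_i+m\ell_i)-\alpha .\tag{3}$$

A *basis* of $X$ is a set $B$ of $k$ row indices for which the submatrix $X_B$ is nonsingular. By the Cauchy–Binet formula,
$$e^{a(t)}=\sum_Bc_Be^{t(B)},\qquad c_B=\frac{|X_B|^2}{|X^TX|},\qquad t(B)=\sum_{i\in B}t_i,$$
and $\sum_Bc_B=1$. So $a$ is convex. The numbers $\mu_B=c_Be^{t(B)-a(t)}$ form a probability distribution on bases, under which $h_i$ is the probability that $i\in B$. The same statements hold for $\Lambda$, $b$ and $h_i+\ell_i$.

We can now define the quantities in (1). Let $L$ be the largest value of $\log(1/c_B)$ over the bases of $X$ and of $\Lambda$. For example, $L\le(d+k)\log(nM^2)$ if the data are integers bounded in absolute value by $M$. Put
$$\Delta(l,i,j)=(\nu+d)l-di-mj,\qquad\gamma=\min|\Delta(l,i,j)|,$$
where the minimum is over integers $1\le l\le n$, $0\le i\le k$, $0\le j\le d$ with $i+j\le l$. We read $1/\gamma$ as $\infty$ when $\gamma=0$. Finally, put
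$$\delta_I=\Delta\big(n-|I|,\ k-\operatorname{rk}X_I,\ d-\operatorname{rk}\Lambda_I+\operatorname{rk}X_I\big),\qquad\delta=\min_{I\subsetneq\{1,\dots,n\}}\delta_I .$$

Fernandez and Steel (1999) showed that exact fits of many observations can destroy propriety. We need a quantitative criterion.

**Proposition 1.** *The posterior is proper if and only if $\delta>0$. In that case,*
$$V(t)\ge\min\{\delta/2,1\}\,\|t\|_\infty-\frac{mL}2-\frac{n(\alpha+1)^2}\nu .\tag{4}$$

*Proof.* Let $s\in[0,\infty)^n$ and $I_x=\{i:s_i\le x\}$. Choosing a basis greedily gives
$$\min_Bs(B)=\int_0^\infty(k-\operatorname{rk}X_{I_x})\,dx .$$
Also $-L\le a(-s)+\min_Bs(B)\le0$. The analogous facts hold for $\Lambda$. Therefore
$$\Big|\alpha\sum_is_i+\frac m2b(-s)-\frac{m-d}2a(-s)-\frac12\int_0^\infty\delta_{I_x}\,dx\Big|\le\frac{mL}2 ,\tag{5}$$
where the integrand vanishes for $x\ge\|s\|_\infty$.

If $\delta_I\le0$ for a proper subset $I$, then (5) shows that $V$ is bounded above on the ray $\{-x1_{I^c}:x\ge0\}$. By (3) it is bounded above on a tube around this ray, so $\int e^{-V}=\infty$.

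Suppose that $\delta>0$, and write $t=t^+-s$ in terms of its positive and negative parts. The function $mb-(m-d)a$ is nondecreasing in each coordinate, so its value at $t$ is at least its value at $-s$. Moreover,
$$\nu e^{t_i}/2-\alpha t_i^+\ge t_i^+-(\alpha+1)^2/\nu,$$
because $e^x\ge x^2/2$ for $x\ge0$. Together with (5), this gives (4), and hence propriety. □

From now on the posterior is proper, $Z$ is as in (1), and
$$p=(d+k)(d+k+1)/2 .$$
The letter $C$ denotes absolute constants that may change from line to line. We have $Z\ge2$. Both $\gamma$ and $\delta$ are at most $\Delta(n,k,d)=n\nu$, so each of $n$, $\alpha$, $p$ and $1/\nu$ is at most $Z^C$.

Define
$$J(x)=\alpha\sum_{i=1}^n(e^{x_i}-1-x_i),\qquad\varphi(x)=\Big(\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}\Big)^ne^{-J(x)} .$$
Thus $\varphi$ is the density of the logarithms of $n$ independent $\text{Gamma}(\alpha,\alpha)$ variables. By (2), the conditional density of $t$ given $\theta$ is $\varphi(t-v(\theta))$, where $v_i(\theta)=\log\{2\alpha/(\nu+r_i)\}$. The marginal posterior density $\pi$ of $t$ is therefore at most $\varphi(0)$. We write
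$$\pi(t)=\varphi(0)e^{-U(t)},$$
so that $U\ge0$ and $U-V$ is constant.

Since $\alpha>1/2$, $e^x-1-x\ge|x|-1$ and $e^x\ge2x$, we have
$$\|x\|_\infty\le1+2J(x),\qquad\alpha\sum_ie^{x_i}\le2J(x)+2n\alpha .\tag{6}$$
Also, if $u'\le u$ coordinatewise, then
$$J(s-u)\le J(s-u')+\alpha\|u-u'\|_1\quad\text{for all }s.\tag{7}$$

The next lemma lets us work with $U$ in place of $F$.

**Lemma 1.** *We have $|H-H(U)|\le dk/2$.*

*Proof.* Let
$$Q(t,\theta)=\frac m2\log|\Sigma|+\frac d2a(t)+\sum_i\Big(\frac{q_i(\nu+r_i)}2-\alpha t_i\Big)+c_0 .$$
For fixed $t$, this is minimized at the point $\hat\theta(t)$ at which $\beta$ is the weighted least squares estimate and $m\Sigma$ is the weighted residual sum of squares matrix. That matrix has determinant proportional to $e^{b-a}$, so we can choose $c_0$ to make $\min_\theta Q(t,\theta)=U(t)$. The map $\hat\theta$ is continuous. Any $\theta$ can be joined to $\hat\theta(t)$ by a path on which $Q(t,\cdot)$ is nonincreasing: move $\beta$ linearly, and then move $\Sigma^{-1}$ linearly.

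Put $\Phi(\theta)=Q(v(\theta),\theta)$, which equals $-\log F(\theta)$ plus a constant. With $v=v(\theta)$,
$$Q(t,\theta)=\Phi(\theta)+J(t-v)+\frac d2\{a(t)-a(v)\}.\tag{8}$$
This is convex in $t$. Let $x=t-v$ and $\alpha_i=\alpha-dh_i(v)/2\in(0,\alpha]$. Convexity of $a$ gives
$$Q(t,\theta)-\Phi(\theta)\ge\sum_i(\alpha e^{x_i}-\alpha_ix_i-\alpha)\ge\sum_i(\alpha_i-\alpha)=-\frac{dk}2 .\tag{9}$$
In particular, $U(v(\theta))\le\Phi(\theta)$ and $\Phi(\hat\theta(t))\le U(t)+dk/2$.

Suppose that $U(t),U(t')\le w$, and let $s>H$. By convexity of $Q(\cdot,\hat\theta(t))$, we have $U\le w+dk/2$ on the segment from $t$ to $v(\hat\theta(t))$, and likewise for $t'$. Join $\hat\theta(t)$ to $\hat\theta(t')$ within $\{\Phi\le w+dk/2+s\}$ and apply $v$ to this path. This shows that $H(U)\le H+dk/2$.

Conversely, suppose that $\Phi(\theta),\Phi(\theta')\le w$, and let $s>H(U)$. By (9), $\Phi\le w+dk/2$ on the descending path from $\theta$ to $\hat\theta(v(\theta))$, and likewise for $\theta'$. Join $v(\theta)$ to $v(\theta')$ within $\{U\le w+s\}$ and apply $\hat\theta$. This shows that $H\le H(U)+dk/2$. □

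## 3 The Two Algorithms and a Poincaré Inequality

Starting from $\theta$, the DA algorithm makes two draws.

1. Draw independent weights $q_i\sim\text{Gamma}\big(\alpha,(\nu+r_i)/2\big)$.
2. Draw the new $\theta$ from its normal–inverse Wishart conditional distribution given $q$.

Between these steps, the Haar PX-DA algorithm multiplies $q$ by a $\text{Gamma}(n\nu/2,\nu q_\cdot/2)$ variable, where $q_\cdot=\sum_iq_i$. Since
$$V(t+c\mathbf 1)-V(t)=(e^c-1)\nu q_\cdot/2-cn\nu/2,$$
the posterior distribution of $q_\cdot$ given $\bar q=q/q_\cdot$ is $\text{Gamma}(n\nu/2,\nu/2)$. The extra step therefore redraws $q$ given $\bar q$.

All expectations below are under the joint posterior unless stated otherwise. The two Markov operators are
$$Pf=E\{E(f\mid t)\mid\theta\},\qquad P_*f=E\{E(f\mid\bar q)\mid\theta\}.$$
They are self-adjoint and nonnegative. Let $\rho$ and $\rho_*$ be their norms on the mean zero functions in $L^2(\Pi)$, and put $\tau=1/(1-\rho)$ and $\tau_*=1/(1-\rho_*)$.

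A conditional expectation operator has the same norm as its adjoint. Hence, as in Liu, Wong and Kong (1994), $\tau$ is the best constant in each of
$$\operatorname{Var}f(\theta)\le\tau\,E\operatorname{Var}(f\mid t),\qquad\operatorname{Var}g(t)\le\tau\,E\operatorname{Var}(g\mid\theta).\tag{10}$$
Similarly, $\tau_*$ is the best constant in the first inequality with $\bar q$ in place of $t$. It suffices to test bounded functions.

No total variation bound of the form $M(\theta)r^j$, with $M$ finite, can have $r<\rho$ (see Roberts and Tweedie, 2001). Indeed, if $f$ is bounded and supported on a sublevel set of $M$, such a bound confines the spectral measure of $f-\Pi f$ to $[0,r]$, and these functions are dense among the mean zero functions. The same applies to $\rho_*$.

Put $\mathcal D(g)=\int|\nabla g|^2\pi\,dt$. Let $\kappa$ be the smallest constant such that $\operatorname{Var}g\le\kappa\,\mathcal D(g)$ for all bounded Lipschitz $g$ on $\mathbb R^n$.

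**Proposition 2.** *If the posterior is proper, then*
$$\kappa/16\le\tau\le1+(nd)^2\kappa\tag{11}$$
*and*
$$\tau_*\le\tau\le\tau_*\times\begin{cases}1+nd/(n\nu-2),&n\nu\ge4,\\ 1+8d/(n\nu^2),&n\nu<4.\end{cases}\tag{12}$$

The first inequality in (12) is due to Hobert and Marchev (2008). The upper bound in (11) parallels the analysis of the proximal sampler by Chen, Chewi, Salim and Wibisono (2022).

*Proof.* By Appendix A, every translate of $\varphi$ satisfies a Poincaré inequality with constant $16$. Hence $E\operatorname{Var}(g\mid\theta)\le16\,\mathcal D(g)$, and (10) gives $\kappa\le16\tau$.

Let $f(\theta)$ be bounded, and put $g(t)=E(f\mid t)$. By (2),
$$\partial_ig=-\operatorname{Cov}(f,q_ir_i/2\mid t).$$
The integral of $|\Sigma|^{-(n+d+1)/2}e^{-\sum q_ir_i/2}$ over $\theta$ is homogeneous of degree $-nd/2$ in $q$. So, given $t$, the variable $\sum_iq_ir_i/2$ has Laplace transform $(1+s)^{-nd/2}$. Its variance is $nd/2$, and its second moment is at most $(nd)^2$. The summands are nonnegative, so the Cauchy–Schwarz inequality gives
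$$|\nabla g|^2\le(nd)^2\operatorname{Var}(f\mid t),\qquad\Big(\sum_i\partial_ig\Big)^2\le\frac{nd}2\operatorname{Var}(f\mid t).\tag{13}$$
Since $\operatorname{Var}f=E\operatorname{Var}(f\mid t)+\operatorname{Var}g$, the first bound completes the proof of (11).

Next,
$$E\operatorname{Var}(f\mid\bar q)=E\operatorname{Var}(f\mid t)+E\operatorname{Var}(g\mid\bar q).$$
With $\bar q$ fixed, the derivative of $g$ with respect to $\log q_\cdot$ is $\sum_i\partial_ig$. Appendix A and the second bound in (13) give
$$0\le E\operatorname{Var}(g\mid\bar q)\le\frac{nd}{2\lambda(n\nu/2)}\,E\operatorname{Var}(f\mid t),$$
where $\lambda(s)=s-1$ for $s\ge2$ and $\lambda(s)=s^2/4$ for $s<2$. This proves (12). □

## 4 Relaxation Times of the DA and Haar PX-DA Algorithms

We first represent $\pi$ as an upper envelope of multiples of translates of $\varphi$. Define
$$W(u)=\sup_s\{U(s)-J(s-u)\},$$
which may be infinite. Then
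$$W\ge U,\qquad\pi(s)\ge e^{-W(u)}\varphi(s-u)\quad\text{for all }s\text{ and }u.\tag{14}$$
Define a smooth map $t\mapsto u(t)$ by
$$2\alpha e^{-u_i(t)}=\nu+\frac{dh_i+m\ell_i}{q_i}.\tag{15}$$
This is the EM update for maximizing $\pi$ when $\theta$ is treated as missing. By (3), $\partial_iU=\alpha(e^{t_i-u_i(t)}-1)$, so its fixed points are the critical points of $U$.

Let $\mathcal A$ be the set of $u\in\mathbb R^n$ for which there is a symmetric matrix $A$ of order $d+k$ with
$$2\alpha e^{-u_i}=\nu+z_i^TAz_i,\qquad i=1,\dots,n.$$
The *arc* between $u$ and $u'$ is the curve $u^\lambda$, $0\le\lambda\le1$, given by
$$e^{-u_i^\lambda}=\lambda e^{-u_i}+(1-\lambda)e^{-u_i'}.$$
Its coordinates are monotone, so its length is at most $\|u-u'\|_1$. It lies in $\mathcal A$ if its endpoints do.

**Lemma 2.** *The map $u$ takes values in $\mathcal A$ and satisfies $\|u(t)-u(t')\|_\infty\le2n\|t-t'\|_\infty$. For all $t$,*
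$$U(t)=W(u(t))+J(t-u(t)).\tag{16}$$
*If $W(u)$ and $W(u')$ are finite, then for all $s$ and $\lambda$,*
$$W(u^\lambda)+J(s-u^\lambda)\le\max\{W(u)+J(s-u),\ W(u')+J(s-u')\}.\tag{17}$$

*Proof.* Put $\xi_i=z_i^T(\Lambda^TD\Lambda)^{-1}z_i$ and $\xi_i'=x_i^T(X^TDX)^{-1}x_i\le\xi_i$. The right side of (15) is $\nu+m\xi_i-(m-d)\xi_i'$, so $u(t)\in\mathcal A$. This quantity is at least $\nu+d\xi_i$. In a direction of sup norm one, the derivatives of $\xi_i$ and $\xi_i'$ are at most $\xi_i$ in absolute value. The Lipschitz bound follows.

By (2) and Hölder's inequality, $U+\alpha\sum_it_i$ is a concave function of $q$. Its $i$th partial derivative in $q$ is $\alpha e^{-u_i(t)}$. The tangent plane inequality therefore reads
$$U(s)-U(t)\le J(s-u(t))-J(t-u(t))\quad\text{for all }s,$$
which is (16).

Finally, consider
$$\lambda\{W(u)+J(s-u)\}+(1-\lambda)\{W(u')+J(s-u')\}$$
as a function of $s$. It equals $J(s-u^\lambda)$ plus a constant, and it is at least $U(s)$ everywhere. The constant is thus at least $W(u^\lambda)$, which gives (17). □

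The set $\mathcal A$ has only $p$ parameters. This is what keeps our constants polynomial in $n$. An *$\eta$-cell* is a cube $c+[0,\eta)^n$ with lower corner $c\in\eta\mathbb Z^n$. All cubes have sides parallel to the axes.

**Lemma 3.** *Let $\mathcal Q$ be a cube of side $R\ge1$, and let $\eta\le1$. Then $\mathcal A\cap\mathcal Q$ meets at most $(5nR/\eta)^p$ $\eta$-cells, and*
$$\int\sup_{u\in\mathcal A\cap\mathcal Q}\varphi(s-u)\,ds\le e\,(5n^2\alpha R)^p.\tag{18}$$

*Proof.* The cell containing $u\in\mathcal A\cap\mathcal Q$ is determined by comparing each $u_i$ with at most $R/\eta+1$ grid values. It is therefore determined by the signs of $M\le2nR/\eta$ affine functions of $A\in\mathbb R^p$. A new hyperplane splits only the sign classes that it meets, each into at most three. By induction, there are at most $\sum_{j\le p}2^j\binom Mj\le(2M+1)^p$ sign vectors.

For (18), take $\eta=1/(n\alpha)$. By (7), $\varphi(s-u)\le e\,\varphi(s-c-\eta\mathbf 1)$ for every $u$ in the cell with corner $c$. Sum over cells and integrate. □

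The next lemma says that $U$ can be decreased steadily from any point outside a set that is covered by few cubes. Its proof is in Appendix B.

**Lemma 4.** *There are a number $K$ with $10n^2\alpha\le K\le Z^C$, a compact set $\mathcal N\subset\mathbb R^n$ and a smooth vector field $Y$ such that:*

*(a) everywhere, $|Y|\le K$, $\operatorname{div}Y\le K$ and $|Y|\le K\,Y\cdot\nabla U$;*

*(b) outside $\mathcal N$, $Y\cdot\nabla U\ge1+\max\{\operatorname{div}Y,0\}$;*

*(c) $\mathcal N$ is covered by at most $Z^{Cp}$ cubes of side $K$, and $J(t-u(t))\le K$ on $\mathcal N$.*

We record three consequences.

First, the lower bound on $K$ makes $u$ a $K$-Lipschitz map in the Euclidean norm. Since $e^{u_i(t)}\le2\alpha/\nu$, it also gives, by (3), $|\nabla U|\le K$ within unit distance of the range of $u$.

Second, consider the *flow* $\dot t=-Y(t)$. Along it $U$ is nonincreasing, and the distance travelled is at most $K$ times the decrease in $U$. By (b) and $U\ge0$, every trajectory reaches $\mathcal N$. As $U$ is bounded on a ball containing $\mathcal N$, it follows that $H(U)<\infty$.

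Third, for compactly supported Lipschitz $g$, integration by parts gives
$$\int g^2(Y\cdot\nabla U-\operatorname{div}Y)\,\pi=2\int g\,(Y\cdot\nabla g)\,\pi\le\frac12\int g^2\pi+2K^2\mathcal D(g).$$
By (a) and (b),
$$\int g^2\pi\le4K^2\mathcal D(g)+2(K+1)\int_{\mathcal N}g^2\pi .\tag{19}$$
Cutoff functions extend (19) to all bounded Lipschitz $g$.

We now prove the upper bound.

**Lemma 5.** *We have $\kappa\le Z^{Cp}e^{H(U)}$.*

*Proof.* Let $g$ be bounded and Lipschitz with $\mathcal D(g)=1$. Define
$$G(u)=\int g(s)\varphi(s-u)\,ds,\qquad\tilde g(t)=G(u(t)).$$
Jensen's inequality, (14) and (16) give
$$|\nabla G(u)|\le e^{W(u)/2},\qquad|\nabla\tilde g(t)|\le Ke^{U(t)/2}.\tag{20}$$

Take $\eta=1/(4K+4n\alpha)$, and let $\mathcal C$ be the set of corners of the $\eta$-cells that meet $u(\mathcal N)$. By Lemmas 2, 3 and 4(c), its size $N$ is at most $Z^{Cp}$. For $c\in\mathcal C$, let $\mathcal N_c$ consist of those $t\in\mathcal N$ for which $u(t)$ lies in the cell with corner $c$.

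Fix $t\in\mathcal N_c$. By (7), $W\le W(u(t))+1$ on the segment from $c$ to $u(t)$. By (6),
$$J(t-c)-J(t-u(t))\le2\eta\alpha\sum_ie^{t_i-u_i(t)}\le1 .$$
Combining these facts with (16) and (20), we obtain
$$\pi(t)\le e^{2-W(c)}\varphi(t-c),\qquad|\tilde g(t)-G(c)|\le e^{U(t)/2}.\tag{21}$$

Now let $t$ be arbitrary, and follow the flow from $t$ until it reaches $\mathcal N$. By (20) and Lemma 4(a), $\tilde g$ changes on the way by at most
$$K^2\int_{-\infty}^{U(t)}e^{x/2}dx=2K^2e^{U(t)/2}.$$
So $\tilde g(t)$ is within $3K^2e^{U(t)/2}$ of one of the $N$ numbers $G(c)$. The image of a path under $\tilde g$ is an interval. Consequently, if $t$ and $t'$ are joined by a path in $\{U\le w\}$, then
$$|\tilde g(t)-\tilde g(t')|\le6NK^2e^{w/2}.\tag{22}$$

Next we compare $G(c)$ with $\tilde g(c)=G(u(c))$. Apply (17) to the arc between $c$ and $u(c)$, with $s=c$. It shows that $W\le\max\{W(c),U(c)\}=W(c)$ along this arc. For any $t\in\mathcal N_c$, Lemma 2, Lemma 4(c) and (6) give
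$$\|c-u(c)\|_\infty\le1+2n\|t-c\|_\infty\le Z^C .$$
Hence $|G(c)-\tilde g(c)|\le Z^Ce^{W(c)/2}$.

Let $t^*$ minimize $U$. Since $U(t^*)\le U(c)\le W(c)$, we may apply (22) to $c$ and $t^*$ with $w=W(c)+H(U)+1$. This yields
$$\{G(c)-\tilde g(t^*)\}^2\le Z^{Cp}e^{W(c)+H(U)}.$$
By Appendix A and (14), the variance of $g$ under $\varphi(\cdot-c)$ is at most $16e^{W(c)}$. The first bound in (21) now gives
$$\int_{\mathcal N_c}\{g-\tilde g(t^*)\}^2\pi\le e^{2-W(c)}\Big[16e^{W(c)}+Z^{Cp}e^{W(c)+H(U)}\Big]\le Z^{Cp}e^{H(U)}.$$
Sum over $c\in\mathcal C$, and apply (19) to $g-\tilde g(t^*)$. □

For the lower bound, we build a test function that records the basin into which $u(t)$ falls.

**Lemma 6.** *We have $\tau\ge Z^{-Cp}e^{H(U)}$.*

*Proof.* Since $\tau\ge1$, we may assume that $H(U)>0$. Fix $0<H'<H(U)$. There are a level $w_0$ and two points with $U\le w_0$ that lie in different components $O_0$ and $O_1$ of $\{U<w\}$, where $w=w_0+H'$. By (4), $U$ attains its minimum over $O_j$ at a critical point $t^j$. Thus $u(t^j)=t^j\in\mathcal A$, and $W(t^j)=U(t^j)\le w_0$.

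Let $\Omega$ be the set of points whose flow enters $O_0$. It is open. So is the disjoint set of points whose flow enters another component of $\{U<w\}$. The flow from a point $s\in\partial\Omega$ therefore stays in $\{U\ge w\}$. Since it reaches $\mathcal N$,
$$U(s)\ge w+\operatorname{dist}(s,\mathcal N)/K,\qquad s\in\partial\Omega .$$
It follows that, if $u(t)\notin\Omega$ and $\operatorname{dist}(u(t),\Omega)<1/K$, then
$$U(u(t))\ge w-2+\operatorname{dist}(u(t),\mathcal N)/K .\tag{23}$$
Define
$$g(t)=\min\{1,\ K\operatorname{dist}(u(t),\Omega)\}.$$

We first bound $\mathcal D(g)$. The function $g$ is $K^2$-Lipschitz, and its gradient vanishes almost everywhere outside $\{0<g<1\}$. On that set (23) holds. By (14) and (16),
$$\pi(t)\le e^{-U(u(t))}\varphi(t-u(t)).\tag{24}$$
Split $\{0<g<1\}$ according to the integer part $l$ of $\operatorname{dist}(u(t),\mathcal N)/K$. For each $l$, the corresponding points $u(t)$ are covered by $Z^{Cp}$ cubes of side $(2l+3)K$. By (18), (23) and (24),
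$$\mathcal D(g)\le Z^{Cp}e^{-w}\sum_{l\ge0}e^{-l}(2l+3)^p\le Z^{Cp}e^{-w},\tag{25}$$
because the sum is at most $(Cp)^p$.

We next bound $\operatorname{Var}g$ from below. Fix $j\in\{0,1\}$ and a point $s$, and consider the arc from $t^j$ to $u(s)$. If $U<w-2$ along the whole arc, then $u(s)\in O_j$ and $g(s)=j$; for $j=1$ this uses (23). So, if $g(s)\ne j$, the arc contains a point $u'\in\mathcal A$ with $W(u')\ge w-2$. By (16) and the definition of $W$,
$$W(u(s))+J(s-u(s))=U(s)\le W(t^j)+J(s-t^j).$$
Hence (17) gives $w-2+J(s-u')\le w_0+J(s-t^j)$, that is,
$$\varphi(s-t^j)\le e^{2-H'}\varphi(s-u').\tag{26}$$

Convexity and integration by parts give $\int J\varphi\le\int(x\cdot\nabla J)\varphi=n$. So, under $\varphi(\cdot-t^j)$, the event $J(s-t^j)\le2n$ has probability at least $1/2$. On this event, (6) and Lemma 2 place $u(s)$, and therefore $u'$, within sup distance $2n(1+4n)$ of $t^j$. By (18) and (26), the event $\{g=j\}$ has probability at least $1/2-Z^{Cp}e^{-H'}$ under $\varphi(\cdot-t^j)$.

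If $Z^{Cp}e^{-H'}>1/4$, then $\tau\ge1>e^{H'}/(4Z^{Cp})$. Otherwise, (14) gives $\pi(g=j)\ge e^{-w_0}/4$ for both $j$, so $\operatorname{Var}g\ge e^{-w_0}/16$. With (25) and (11), this gives $\tau\ge Z^{-Cp}e^{H'}$. Let $H'$ increase to $H(U)$. □

We can now state the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\nu>0$, let $\Lambda$ have rank $d+k$, and suppose that the posterior is proper. Put $Z=n+\nu+\min\{1/\gamma,\,L+1/\delta\}$. Then $H<\infty$, and the relaxation time of the DA chain satisfies*
$$Z^{-C(d+k)^2}e^H\le\tau\le Z^{C(d+k)^2}e^H .$$
*The chain is geometrically ergodic. More precisely, for every starting value $\theta$ and every $j\ge1$,*
$$\|P^j(\theta,\cdot)-\Pi\|_{\rm TV}\le Z^{C(d+k)^2}\Big(\frac{\sup F}{F(\theta)}\Big)^{1/2}\Big(1-\frac1\tau\Big)^{j-1}.\tag{27}$$

*Proof.* The bounds on $\tau$ follow from Lemmas 1, 5 and 6 and from (11), since $p\le(d+k)^2$.

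For (27), take $g=1$ in (19), and then use (24), (18) and Lemma 4(c). This gives
$$\frac1{2(K+1)}\le\pi(\mathcal N)\le Z^{Cp}e^{-\min U},$$
so $e^{\min U}\le Z^{Cp}$. The proof of Lemma 1 shows that
$$\min U\le\inf\Phi\le\min U+dk/2 .$$
In particular, $\sup F<\infty$.

Put $v=v(\theta)$. We have $U(t)\le Q(t,\theta)$ and $a(t)-a(v)\le k\max_i(t_i-v_i)$. So (8) yields
$$\frac{\varphi(t-v)}{\pi(t)}=e^{U(t)-J(t-v)}\le Z^{Cp}\,\frac{\sup F}{F(\theta)}\,\sum_ie^{dk(t_i-v_i)/2}.$$
Under $\varphi(\cdot-v)$, each $e^{t_i-v_i}$ is $\text{Gamma}(\alpha,\alpha)$. Its moment of order $dk$ is $\prod_{l<dk}(1+l/\alpha)\le(2dk)^{dk}$. Hence
$$\int\frac{\varphi(t-v)^2}{\pi(t)}\,dt\le Z^{Cp}\,\frac{\sup F}{F(\theta)} .$$
This bounds the squared $L^2(\pi)$ norm of the relative density of the first draw of $t$. The rest of the first iteration is a conditional expectation, which cannot increase that norm. Each later iteration contracts the centered relative density by $\rho$. The Cauchy–Schwarz inequality gives (27). □

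The factor in (12) is at most $Z^C$. The proof of (27) is unaffected by the Haar step, which is also a conditional expectation. This gives the result for the second algorithm.

**Corollary 1.** *Under the same assumptions, Theorem 1 holds for the Haar PX-DA chain, with $P_*$ and $\tau_*$ in place of $P$ and $\tau$.*

Since $\Delta(l,i,j)-l\nu$ is an integer, $\gamma\ge\min_{1\le l\le n}\operatorname{dist}(l\nu,\mathbb Z)$. By the Borel–Cantelli lemma, for almost every $\nu$ this is at least $c_\nu n^{-2}$ for all $n$, with $c_\nu>0$.

**Corollary 2.** *For Lebesgue almost every $\nu>0$ there is a constant $C_\nu$ such that*
$$|\log\tau-H|+|\log\tau_*-H|\le C_\nu(d+k)^2\log n$$
*for all $n$, $d$ and $k$, and all data with $\operatorname{rk}\Lambda=d+k$ and a proper posterior.*

Theorem 1 and Corollary 1 contain the convergence results of Roy and Hobert (2009). Indeed, if $n<\nu+k-2$, then every admissible triple has $\Delta(l,i,j)\ge l(\nu+d-m)>2$. The triples that define $\delta$ are admissible. So the posterior is proper, $\gamma>2$, and $Z\le n+\nu+1$ whatever the data.

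We close with two examples. The first uses the theorem to find an exact order.

**Example 1.** Let $d=k=1$, $n\ge3$ and $M\ge1$, and take
$$X=(1,1,0,\dots,0)^T,\qquad y=(M,-M,1,\dots,1)^T .$$
Each $\delta_I$ with $I$ proper is at least one of $n\nu$, $(n-1)\nu$, $2\nu+1$ and $\nu+1$, so the posterior is proper. Write $\Sigma=\sigma^2$, and let $\asymp$ denote equality up to factors depending only on $n$ and $\nu$. The function $F$ is even in $\beta$. For $\beta\ge0$,
$$F\asymp\sigma^{1-n}(\nu+r_1)^{-\nu/2}(\nu+r_2)^{-(\nu+1)/2}\min\{1,\sigma\}^{(n-2)(\nu+1)} .$$

Moving $\beta\ge0$ to $M$ loses at most a constant factor. On the lines $\beta=M$ and $\beta=0$,
$$F\asymp\sigma^{1-n}\min\{1,\sigma/M\}^s\min\{1,\sigma\}^{(n-2)(\nu+1)},$$
with $s=\nu+1$ and $s=2\nu+1$ respectively. This expression is log-concave in $\log\sigma$, and its maximum is $M^{-\min\{s,n-1\}}$.

So the barrier within either half plane is bounded, while any path between the half planes must cross $\beta=0$. It follows that $e^H\asymp\sup F/\sup_\sigma F(0,\sigma^2)$. When $\gamma>0$, Theorem 1 and Corollary 1 give
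$$\tau\asymp\tau_*\asymp M^{\min\{\nu,\ (n-\nu-2)^+\}} .$$

The second example shows that a data-free comparison of $\tau$ with $e^H$ can fail when $\gamma=0$.

**Example 2.** Let $d=k=\nu=1$, $n=3$, $X=(1,1,1)^T$ and $y=(0,1,M)^T$ with $M\ge2$. Here $\delta=2$, and $\gamma=0$ because $\Delta(1,0,1)=0$.

The function $V(t+c\mathbf 1)$ is strictly convex in $c$. Its minimum over $c$ equals $a(t)+b(t)-\sum_it_i$ plus a constant, which is convex in $t$. Hence $H(U)=0$ and $H\le1/2$. This reflects the unimodality of the Cauchy location-scale likelihood (Copas, 1975).

On the other hand, $\pi(t)$ is proportional to
$$\frac{q_1q_2q_3\,q_\cdot^{1/2}e^{-q_\cdot/2}}{q_1q_2+M^2q_1q_3+(M-1)^2q_2q_3}.$$
This is at most $CM^{-2}(q_1q_2)^{1/2}e^{-(q_1+q_2)/4}$ everywhere. It is at least $M^{-2}/C$ when $q_1,q_2\in[1,2]$ and $q_3\in[M^{-2},1]$. The marginal density of $t_3$ is therefore at most $C/\log M$, so $\operatorname{Var}t_3\ge(\log M)^2/C$. Truncating $t_3$ shows that $\kappa\ge\operatorname{Var}t_3$. By Proposition 2, both relaxation times are at least $(\log M)^2/C$, although $H$ stays bounded.

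## Appendices

### A An inequality for the log-gamma distribution

**Lemma 7.** *Let $\xi$ be the logarithm of a gamma variable with shape $s>0$. For bounded Lipschitz $g$,*
$$\operatorname{Var}g(\xi)\le Eg'(\xi)^2/\lambda(s),$$
*where $\lambda(s)=s-1$ for $s\ge2$ and $\lambda(s)=s^2/4$ for $s<2$.*

The proof uses the test function method of Chen and Wang (1997).

*Proof.* After a translation, $\xi$ has density $f(x)\propto\exp(sx-e^x)$. Put $c=\min\{1,s/2\}$ and $\psi(x)=(c-s+e^x)e^{-cx}$. Then $\psi f=-(e^{-cx}f)'$, so $E\psi(\xi)=0$. Also
$$\psi'(x)=\{(1-c)e^x+c(s-c)\}e^{-cx}\ge\lambda(s)e^{-cx}.$$
By the Cauchy–Schwarz inequality and Fubini's theorem,
$$\begin{aligned}\operatorname{Var}g(\xi)&\le\iint_{x<x'}\{\psi(x')-\psi(x)\}\Big(\int_x^{x'}\frac{g'^2}{\psi'}\Big)f(x)f(x')\,dx\,dx'\\&=\int\frac{g'(z)^2}{\psi'(z)}\,e^{-cz}f(z)\,dz\le\frac{Eg'(\xi)^2}{\lambda(s)} .\qquad\square\end{aligned}$$

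Poincaré inequalities pass to product measures with the same constant, and $\lambda(\alpha)\ge1/16$. So every translate of $\varphi$ has Poincaré constant at most $16$.

### B Construction of the vector field

We prove Lemma 4 separately for the two possible values of $Z$. Enlarging $K$ preserves (a)–(c), so the lower bound on $K$ needs no attention. Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\zeta'\le2$.

**Case 1: $Z=n+\nu+L+1/\delta$.** We have
$$t\cdot\nabla a-a=\sum_B\mu_B\log(\mu_B/c_B)\in[0,L],$$
and likewise for $b$. Since $xe^x\ge e^x-1$, it follows that
$$t\cdot\nabla V\ge V-n\nu/2-mL/2 .$$
The constant $U-V=\log\varphi(0)+\log\int e^{-V}$ is at most $Z^C$ in absolute value. This follows from Stirling's formula, from (4), and from the bound $V\le n(\nu/2+\alpha)$ on $[-1,0]^n$. Put $\langle t\rangle=(1+|t|^2)^{1/2}$. Using (4) and $U\ge0$, we find $K_0\in[n,Z^C]$ such that
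$$\langle t\rangle\le K_0(1+U),\qquad t\cdot\nabla U\ge U-K_0 .$$

Define
$$Y=2K_0\,\zeta(U-4K_0)\,\frac t{\langle t\rangle},\qquad\mathcal N=\{U\le4K_0+1\}.$$
Then $Y\cdot\nabla U\ge\zeta(U-4K_0)\ge|Y|/(2K_0)$. Outside $\mathcal N$ we have $0\le\operatorname{div}Y\le2K_0n/\langle t\rangle$, and so
$$Y\cdot\nabla U-\operatorname{div}Y\ge\frac{2(U-2K_0)}{1+U}\ge1 .$$
The set $\mathcal N$ lies in one cube of side $Z^C$. On $\mathcal N$, (16) gives $J(t-u(t))\le U(t)\le4K_0+1$. Since $\partial_iU=\alpha(e^{t_i-u_i(t)}-1)$, (6) then gives $|\nabla U|\le Z^C$ there, and hence $\operatorname{div}Y\le Z^C$. This proves (a)–(c).

**Case 2: $Z=n+\nu+1/\gamma$.** Define $t_+>0$ by $\nu e^{t_+}/2=\alpha+2n+2$. Put $K_1=8(n+1)/\gamma$. Choose a smooth product probability density $\varrho$, supported on $[-R,R]^n$, with $\int|\partial_i\varrho|\le1/(nK_1)$ for each $i$. This is possible with $1\le R\le Z^C$. Then choose $T\le Z^C$ so large that $T\ge t_++1+2R$ and
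$$n\nu e^{R-T}+3n\epsilon\le\tfrac12\min\{\gamma,1\},\qquad\text{where }\epsilon=n2^n(n!)^2e^{2nR-T}.\tag{28}$$

*Step 1: a graph.* Given $t$, let $B_1$ and $B_2$ be the most probable bases of $X$ and $\Lambda$, with ties broken in a fixed order. For $s\in\{1,2\}$, $i\in B_s$ and $j\notin B_s$, put
$$\omega^s_{ji}=\log\big(c_{B_s}/c_{B_s-i+j}\big),$$
which is $+\infty$ if $B_s-i+j$ is not a basis. Maximality gives $t_j-t_i\le\omega^s_{ji}$.

Form a graph on $\{0,1,\dots,n\}$. Join $i$ and $j$ if $t_j-t_i\ge\omega^s_{ji}-T$ for some $s$, and join $i$ to $0$ if $t_i\ge-T$. Let $\mathcal N_0$ be the set of $t$ whose graph is connected, and put
$$\mathcal N=\{t:\ \operatorname{dist}_\infty(t,\mathcal N_0)\le R,\ \max_it_i\le t_++1\}.$$

*Step 2: a direction of increase.* Let $t\notin\mathcal N_0$, and let $I$ be the first component of its graph that does not contain $0$. Consider
$$\Xi=D^{1/2}X\{(D^{1/2}X)_{B_1}\}^{-1},$$
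whose columns are indexed by $B_1$. Its rows indexed by $B_1$ form the identity matrix. For $j\notin B_1$, Cramer's rule gives $\Xi_{ji}^2=\exp(t_j-t_i-\omega^1_{ji})\le1$. In all cases, $\Xi_{ji}^2\le e^{-T}$ if exactly one of $i$ and $j$ lies in $I$.

Let $B$ be a basis with $|B\cap I|\ne|B_1\cap I|$. Every term in the expansion of the determinant $|\Xi_B|$ contains one of these small entries. Hence
$$\mu_B\le\mu_B/\mu_{B_1}=|\Xi_B|^2\le(n!)^2e^{-T}.$$
Moving $t$ by at most $R$ in sup norm changes each $\mu_B$ by a factor of at most $e^{2nR}$. So, throughout $t+[-R,R]^n$, the sum $\sum_{i\in I}h_i$ is within $\epsilon$ of $i_0=|B_1\cap I|$.

The same argument applies to $\Lambda$. It shows that $\sum_{i\in I}\ell_i$ is within $2\epsilon$ of $j_0=|B_2\cap I|-i_0$. Since $2\epsilon<1$, we have $0\le j_0\le d$. Also $0\le i_0\le k$ and $i_0+j_0\le|I|$. By (3) and (28),
$$\big|2\,1_I\cdot\nabla U+\Delta(|I|,i_0,j_0)\big|\le\gamma/2\quad\text{on }t+[-R,R]^n .$$
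As $|\Delta(|I|,i_0,j_0)|\ge\gamma$, one of the two vectors $Y^0(t)=\pm K_11_I$ satisfies
$$Y^0(t)\cdot\nabla U(t')\ge2n+2\quad\text{whenever }\|t'-t\|_\infty\le R .$$
Set $Y^0=0$ on $\mathcal N_0$. The field $Y^0$ is measurable, since it is determined by finitely many linear inequalities.

*Step 3: properties (a) and (b).* Let $Y=Y^1+Y^2$, where $Y^1=Y^0*\varrho$ and $Y^2_i=\zeta(t_i-t_+)$. Put $\chi=1_{\mathcal N_0^c}*\varrho$. Then
$$Y^1\cdot\nabla U\ge(2n+2)\chi,\qquad|Y^1|\le\sqrt n\,K_1\chi,\qquad\operatorname{div}Y^1\le1 .$$
By (3), $\partial_iU\ge2n+2$ when $t_i\ge t_+$. Hence
$$Y^2\cdot\nabla U\ge(2n+2)\|Y^2\|_1,\qquad\operatorname{div}Y^2\le2n .$$
This gives (a). Outside $\mathcal N$, either $\chi=1$ or $\|Y^2\|_1\ge1$, which gives (b).

*Step 4: covering $\mathcal N$.* Every point of $\mathcal N$ is within sup distance $2R$ of some $t\in\mathcal N_0$ with $\max_it_i\le T$. It suffices to cover the set of such $t$.

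Put $S=B_1\cup B_2$, so that $|S|\le2k+d$. Choose a minimal subtree of the graph that contains $S\cup\{0\}$. Its other vertices have degree at least two and are pairwise nonadjacent. There are therefore at most $|S|$ of them, and the tree has at most $2|S|$ edges. Record $B_1$, $B_2$, and the inequality that defines each edge of the tree. The number of possible records is at most $n^{C(d+k)}$.

Each recorded edge confines either a difference $t_j-t_i$ or a coordinate $t_i$ to a known interval of length at most $2T$. So two points with the same record differ by at most $2nT$ in each coordinate in $S$. For $j\notin S$, put
$$\sigma_j=\min\Big\{T,\ \min_{s}\min_{i\in B_s}(t_i+\omega^s_{ji})\Big\}.$$
Then $t_j\le\sigma_j$. Since $j$ is not isolated, $t_j\ge\sigma_j-2T$. For a given record, $\sigma_j$ is a $1$-Lipschitz function of $(t_i)_{i\in S}$ in the sup norm. Two points with the same record are thus within sup distance $2(n+1)T$. Hence the closed set $\mathcal N$ is covered by $n^{C(d+k)}$ cubes of side $Z^C$.

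*Step 5: the bound on $J$.* At a point of $\mathcal N_0$, no vertex $i\ge1$ is isolated. So either $q_i\ge e^{-T}$, or $i$ belongs to a basis of $X$ or of $\Lambda$ with probability at least $2^{-n}e^{-T}$. Allowing for a displacement of $2R$, we find that on $\mathcal N$
$$\min\{\nu,1\}\,2^{-n}e^{-T-4nR}\le\nu q_i+dh_i+m\ell_i\le\nu e^{t_++1}+m .$$
By (15), the middle expression is $2\alpha e^{t_i-u_i(t)}$. So both $e^{t_i-u_i(t)}$ and $u_i(t)-t_i$ are at most $Z^C$, and $J(t-u(t))\le Z^C$. This proves (c). □
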